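# SHORT PROOFS FOR REDUCED-HESSIAN QUASI-NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a quasi-Newton method from the Broyden class is started from a multiple of the identity, its gradients and its search directions span the same subspaces. Gill and Leonard's proof of this theorem refers its essential step to six pages of a thesis. We give a complete proof by comparing two subspaces of dimension at most two. It requires only nonzero step lengths and nonsingular approximate Hessians. We also give short proofs of three properties of their algorithm with lingering and reinitialization. The first is termination on strictly convex quadratics with an exact line search. The second is equivalence with conjugate-direction scaling, in the formulation stated here. The third is convergence on uniformly convex functions with Lipschitz Hessian, given a Wolfe line search and bounded reinitialization values. The rate is q-superlinear if the unit step is taken whenever it is acceptable.

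**Key words.** unconstrained optimization, quasi-Newton methods, Broyden class, reduced Hessian

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction

A quasi-Newton method for minimizing $f:\mathbb R^n\to\mathbb R$ learns about curvature only through the gradients that it computes. If the first approximate Hessian is a multiple of the identity, every later one differs from it only on the span of these gradients. Reduced-Hessian methods save work by storing the approximation on this subspace alone.

The fact that the search directions lie in the gradient subspace goes back to Fletcher and Powell [5], Fenelon [4], and Siegel [12]. Gill and Leonard [7, Theorem 2.3] show that the directions span the whole subspace, so that either family of vectors can supply a basis. Their proof uses Siegel's invariance lemma and an induction on two QR factorizations. The induction needs each gradient that enlarges the subspace to produce a direction with a nonzero component along the new basis vector. For this they refer to Leonard [9, pp. 94–99].

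We take this subspace theorem as the main theorem of [7], since it motivates the exchange of gradients for search directions on which the new algorithms there are built. Our proof uses no factorization and does not compute the component in question. It rests on two features of the update: the secant equation holds, and the range of the correction lies in the span of the last two gradients. Forsgren and Odland [6] single out the same two features in their study of quadratics with exact line searches. Ek and Forsgren [3] use the second to represent Broyden matrices for general $f$.

The other two theorems of [7] concern Algorithm RHRL, which combines lingering with reinitialization. Their proofs are referred to [9, pp. 58–61 and 62–77], and convergence of RHRL is deduced from Siegel's analysis of conjugate-direction scaling [13]. We derive all three results from one recurrence for the approximate Hessian. The full texts of [9] and [13] were not available to us, and our comparisons with them rely on the account in [7].

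Section 2 fixes the setting, and section 3 proves the subspace theorem without appeal to any earlier result. Section 4 treats Algorithm RHRL, using only classical facts about the conjugate-gradient and BFGS methods. Throughout, arithmetic is exact and $\|\cdot\|$ is the two-norm.

## 2. Background

Write $g_k=\nabla f(x_k)$. A quasi-Newton iteration has the form

$$H_kp_k=-g_k,\qquad x_{k+1}=x_k+\alpha_kp_k. \tag{2.1}$$

With $\delta_k=\alpha_kp_k$ and $\gamma_k=g_{k+1}-g_k$, the updates of the Broyden class are

$$H_{k+1}=H_k-\frac{H_k\delta_k\delta_k^TH_k}{\delta_k^TH_k\delta_k}+\frac{\gamma_k\gamma_k^T}{\gamma_k^T\delta_k}+\phi_k(\delta_k^TH_k\delta_k)w_kw_k^T, \tag{2.2}$$

where $w_k=\gamma_k/\gamma_k^T\delta_k-H_k\delta_k/\delta_k^TH_k\delta_k$. The choice $\phi_k=0$ gives the BFGS update. Because $w_k^T\delta_k=0$ and $H_k\delta_k=-\alpha_kg_k$, every well-defined update (2.2) satisfies

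$$H_{k+1}\delta_k=\gamma_k \tag{2.3}$$

and

$$\operatorname{range}(H_{k+1}-H_k)\subseteq\operatorname{span}\{g_k,g_{k+1}\}. \tag{2.4}$$

## 3. The gradient subspace

Let $\mathcal G_k=\operatorname{span}\{g_0,\dots,g_k\}$ and $\mathcal P_k=\operatorname{span}\{p_0,\dots,p_k\}$. The following statement contains [7, Theorem 2.3], in which the matrices are positive definite and are given by (2.2).

**THEOREM 3.1.** *Consider the iteration (2.1) with $H_0=\sigma I$, every $H_k$ nonsingular, and every $\alpha_k$ nonzero. If the updates satisfy (2.3) and (2.4), then $\mathcal G_k=\mathcal P_k$ for all $k$.*

*Proof.* The case $k=0$ holds because $p_0=-g_0/\sigma$. Assume that $\mathcal G_k=\mathcal P_k$, and put

$$\mathcal D=\operatorname{span}\{p_k,p_{k+1}\},\qquad \mathcal S=\operatorname{span}\{g_k,g_{k+1}\}.$$

The matrix $H_{k+1}$ maps $\alpha_kp_k$ to $g_{k+1}-g_k$ and $p_{k+1}$ to $-g_{k+1}$, so $H_{k+1}\mathcal D=\mathcal S$. By (2.4), it follows that $H_k\mathcal D\subseteq\mathcal S$. Both matrices preserve dimension, and therefore

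$$H_k\mathcal D=\mathcal S. \tag{3.1}$$

Summing (2.4) over the earlier iterations shows that $H_ku-\sigma u\in\mathcal G_k$ for every vector $u$. Hence

$$\mathcal G_{k+1}=\mathcal G_k+H_k\mathcal D=\mathcal G_k+\mathcal D=\mathcal P_k+\mathcal D=\mathcal P_{k+1}.\qquad\blacksquare$$

The inclusion $\mathcal D\subseteq H_k^{-1}\mathcal S$ is familiar from the inverse form of (2.2). The point of the proof is that nonsingularity of $H_{k+1}$ forces equality. Neither symmetry nor any line search condition is used.

The factorization lemma from which the theorem is deduced in [7, Lemma 2.2] now follows from it, including the step omitted there. Call an index $j$ *accepted* if $g_j\notin\mathcal G_{j-1}$, where $\mathcal G_{-1}=\{0\}$.

**COROLLARY 3.2.** *Under the assumptions of Theorem 3.1, let the columns of $G_k$ and $P_k$ be the vectors $g_j$ and $p_j$ with $j\le k$ accepted. If $G_k=Z_kT_k$ is the Gram–Schmidt factorization, then $P_k=Z_k\widehat T_k$ with $\widehat T_k$ nonsingular and upper triangular.*

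*Proof.* Let $j$ be the $i$th accepted index. The first $i$ columns of $Z_k$ span $\mathcal G_j$, and the first $i-1$ span $\mathcal G_{j-1}$. Theorem 3.1 gives $\mathcal G_j=\mathcal G_{j-1}+\operatorname{span}\{p_j\}$. Thus $p_j$ is a combination of the first $i$ columns, with a nonzero coefficient on the $i$th. ∎

## 4. Lingering and reinitialization

When a single iteration is discussed, we drop the index $k$ and mark quantities of iteration $k+1$ with a bar. The BFGS update of a positive-definite matrix $H$ is denoted by $H^+$. If $\gamma^T\delta>0$, then $H^+$ is positive definite and satisfies the standard identities (see [1, 2])

$$(H^+)^{-1}=EH^{-1}E^T+\frac{\delta\delta^T}{\gamma^T\delta},\qquad \frac{\det H^+}{\det H}=\frac{\gamma^T\delta}{\delta^TH\delta},\qquad\text{where } E=I-\frac{\delta\gamma^T}{\gamma^T\delta}. \tag{4.1}$$

### 4.1. A recurrence for Algorithm RHRL

Algorithm RHRL [7, Algorithm 4.1] maintains a scalar $\sigma>0$, an orthonormal basis $Z=(U\ \ Y)$ for the gradient subspace, and an upper-triangular matrix $R$ with positive diagonal. The block $U$ has $l$ columns, and $R_Y$ denotes the trailing diagonal block of $R$ associated with $Y$. A constant $\tau\in(0,1)$ is given.

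**ALGORITHM RHRL.** Start with $Z=g_0/\|g_0\|$, $l=0$, and $R=\sigma_0^{1/2}$. Repeat the following steps while $g\ne0$.

1. Solve $R^Td=-Z^Tg$, and let $d_U$ consist of the first $l$ components of $d$.
   - If $\|d_U\|^2>\tau\|d\|^2$, take the *lingering* direction $p=ZR^{-1}\binom{d_U}{0}$.
   - Otherwise take the *RH* direction $p=ZR^{-1}d$. If necessary, rotate the columns of $Y$ so that $p$ lies in the span of the first $l+1$ columns of $Z$, changing $R$ so as to preserve $ZR^TRZ^T$. Increase $l$ by one.
2. Find a step length $\alpha>0$ with $\gamma^T\delta>0$, and set $\bar x=x+\alpha p$.
3. If $\bar g\notin\operatorname{range}(Z)$, append its normalized orthogonal component to $Y$, and replace $R$ by $\operatorname{diag}(R,\sigma^{1/2})$.
4. Replace $R$ by the Cholesky factor of the BFGS update of $R^TR$ for the pair $(Z^T\delta,Z^T\gamma)$.
5. Choose $\bar\sigma>0$ and overwrite $R_Y$ with $\bar\sigma^{1/2}I$.

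The full approximate Hessian is the positive-definite matrix

$$H=ZR^TRZ^T+\sigma(I-ZZ^T). \tag{4.2}$$

Let $\mathcal U=\operatorname{range}(U)$, let $\Pi=I-UU^T$, and define

$$p^r=-H^{-1}g,\qquad p^l=-U(U^THU)^{-1}U^Tg,$$

with $p^l=0$ if $l=0$. A square matrix $V=(V_1\ \ V_2)$ is a *conjugate basis* for $(H,\mathcal U)$ if $V^THV=I$ and $\operatorname{range}(V_1)=\mathcal U$. Every such basis satisfies $VV^T=H^{-1}$ and $V_1V_1^T=U(U^THU)^{-1}U^T$, so that

$$p^r=-VV^Tg,\quad p^l=-V_1V_1^Tg,\quad g^TH^{-1}g=\|V^Tg\|^2,\quad -g^Tp^l=\|V_1^Tg\|^2. \tag{4.3}$$

The next lemma removes the factors from the description of the algorithm.

**LEMMA 4.1.** *Algorithm RHRL takes $p=p^l$ if $-g^Tp^l>\tau g^TH^{-1}g$, and otherwise takes $p=p^r\notin\mathcal U$. In both cases,*

$$\bar{\mathcal U}=\mathcal U+\operatorname{span}\{p\},\qquad \bar H=H^++(\bar\sigma-\sigma)\bar\Pi, \tag{4.4}$$

*and*

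$$\bar\Pi(H^+)^{-1}\bar\Pi=\bar\Pi/\sigma. \tag{4.5}$$

*Proof.* Complete $Z$ to an orthogonal matrix $(Z\ \ W)$. Then $V=(ZR^{-1}\ \ \sigma^{-1/2}W)$ is a conjugate basis with $-V^Tg=\binom d0$, and (4.3) gives the rule for $p$. In an RH step, $V_2^Tg\ne0$ because $\tau<1$, and so $p\notin\mathcal U$. The formula for $\bar{\mathcal U}$ follows.

For any matrix of the form (4.2), the triangular shape of $R$ gives

$$\Pi H^{-1}\Pi=Y(R_Y^TR_Y)^{-1}Y^T+(I-ZZ^T)/\sigma. \tag{4.6}$$

An iteration begins with $R_Y=\sigma^{1/2}I$, and hence with $\Pi H^{-1}\Pi=\Pi/\sigma$. Since $\bar\Pi\delta=0$ and $\bar\Pi\Pi=\bar\Pi$, it follows from (4.1) that $\bar\Pi(H^+)^{-1}\bar\Pi=\bar\Pi H^{-1}\bar\Pi=\bar\Pi/\sigma$.

Steps 1–3 leave the matrix (4.2) unchanged. Step 4 turns it into $H^+$, because $\delta$, $\gamma$, and $H\delta$ lie in the range of the expanded $Z$. At that point $R_Y^TR_Y=\sigma I$, by (4.5) and (4.6). Step 5 therefore adds $(\bar\sigma-\sigma)(YY^T+I-ZZ^T)=(\bar\sigma-\sigma)\bar\Pi$. ∎

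### 4.2. The quadratic case

Let $f$ be a quadratic with positive-definite Hessian $A$. The conjugate-gradient method uses exact line searches along

$$u_0=-g_0,\qquad u_k=-g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}u_{k-1}.$$

Its gradients are mutually orthogonal, its directions are $A$-conjugate, and it reaches the minimizer in at most $n$ steps [8]. The next result gives [7, Theorem 4.1 and Corollary 4.2].

**THEOREM 4.2.** *On a strictly convex quadratic, RHRL with an exact line search generates the conjugate-gradient iterates, and so terminates in at most $n$ steps. While $g_k\neq0$, we have $p_k=u_k/\sigma_k$ and $l_k=k$, and the columns of $Z_k$ are $g_i/\|g_i\|$, $0\le i\le k$. The matrix $R_k$ is upper bidiagonal, with $r_{k+1,k+1}=\sigma_k^{1/2}$ and*

$$r_{ii}=\frac{\|g_{i-1}\|}{(\gamma_{i-1}^T\delta_{i-1})^{1/2}},\qquad r_{i,i+1}=-\frac{\|g_i\|}{(\gamma_{i-1}^T\delta_{i-1})^{1/2}},\qquad 1\le i\le k.$$

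*Proof.* We show by induction that $x_0,\dots,x_k$ are the conjugate-gradient iterates, that $\mathcal U_k=\mathcal G_{k-1}$, and that

$$H_k=\sum_{i<k}\frac{\gamma_i\gamma_i^T}{\gamma_i^T\delta_i}+\sigma_k\Pi_k. \tag{4.7}$$

This is clear for $k=0$. If it holds for $k$, then $g_k\perp\mathcal U_k$, so an RH step is taken. We have $\Pi_ku_k=-g_k$ and $\gamma_i^Tu_k=\delta_i^TAu_k=0$ for $i<k$. Thus $H_ku_k=-\sigma_kg_k$, which gives $p_k=u_k/\sigma_k$ and $\mathcal U_{k+1}=\mathcal G_k$. The term subtracted by the BFGS update is $\sigma_kg_kg_k^T/\|g_k\|^2=\sigma_k(\Pi_k-\Pi_{k+1})$, and (4.4) completes the induction.

Since $Y_k$ has one column, no rotation is made, and $Z_k$ consists of the normalized gradients. By (4.7), the Cholesky factor of $Z_k^TH_kZ_k$ has rows $-\gamma_i^TZ_k/(\gamma_i^T\delta_i)^{1/2}$, $0\le i<k$, followed by $(0,\dots,0,\sigma_k^{1/2})$. These are the stated rows. ∎

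For constant $\sigma_k$, the bidiagonal factor is due to Fenelon [4], and a formula equivalent to (4.7) appears in [3, Lemma 4.1].

### 4.3. Conjugate-direction scaling

Siegel's Algorithm CDS [13] is outlined in [7, section 6.5]. The statement below completes that outline with the Goldfarb–Powell update (see [11]) and with the threshold and scale factors indicated by [7, Theorem 4.3]. We have not checked it against the text of [13], and our theorem refers to the algorithm as stated here. The scale factors are defined from

$$\sigma_0=1,\qquad \sigma_{k+1}=\min_{0\le i\le k}\frac{\gamma_i^T\delta_i}{\|\delta_i\|^2}. \tag{4.8}$$

**ALGORITHM CDS.** Start with an orthogonal matrix $V$ and $l=0$. Let $V_1$ denote the first $l$ columns of $V$. Repeat the following steps while $g\ne0$.

1. If $\|V_1^Tg\|^2>\frac{10}{11}\|V^Tg\|^2$, set $p=-V_1V_1^Tg$ and $\bar l=l$ (a *partial* step). Otherwise set $p=-VV^Tg$ and $\bar l=l+1$ (a *full* step).
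2. Find a step length $\alpha>0$ with $\gamma^T\delta>0$, and set $\bar x=x+\alpha p$.
3. Form $C=V\Omega$ with first column parallel to $p$, where $\Omega$ is orthogonal and lower Hessenberg. In a partial step, $\Omega$ acts on the first $l$ columns only.
4. With $E$ as in (4.1), obtain $V^+$ from $EC$ by replacing its first column, which is zero, with $\delta/(\gamma^T\delta)^{1/2}$.
5. Obtain $\bar V$ by multiplying the last $n-\bar l$ columns of $V^+$ by $(\sigma/\bar\sigma)^{1/2}$.

**THEOREM 4.3.** *Suppose that RHRL uses $\tau=\frac{10}{11}$ and the values (4.8). If RHRL and CDS, as stated above, have the same starting point and line search, then their iterates coincide.*

*Proof.* We show by induction that the iterates agree and that $V$ is a conjugate basis for the pair $(H,\mathcal U)$ of RHRL. This holds initially. If it holds at some iteration, then (4.3) and Lemma 4.1 show that both methods choose the same $p$, and hence the same $\bar x$, $\bar l$, and $\bar\sigma$.

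The first $\bar l$ columns of $C$ span $\bar{\mathcal U}$. This is immediate for a partial step. For a full step, $V=C\Omega^T$ with $\Omega^T$ upper Hessenberg, so the span of the first $l+1$ columns of $C$ contains $\mathcal U$ as well as $p$.

Step 4 and (4.1) give $V^+V^{+T}=(H^+)^{-1}$. In particular, $V^+$ is nonsingular. Its columns differ from those of $C$ by multiples of $\delta\in\bar{\mathcal U}$, so the first $\bar l$ of them also span $\bar{\mathcal U}$.

It follows that $\sigma^{1/2}\bar\Pi V^+=(0\ \ N)$, where $N$ has $n-\bar l$ columns. By (4.5), $NN^T=\bar\Pi$ is an orthogonal projector of rank $n-\bar l$, so $N^TN=I$. Now (4.4) gives

$$V^{+T}\bar HV^+=I+\frac{\bar\sigma-\sigma}{\sigma}\begin{pmatrix}0&0\\0&I\end{pmatrix}=\begin{pmatrix}I&0\\0&(\bar\sigma/\sigma)I\end{pmatrix}.$$

After step 5, $\bar V$ is therefore a conjugate basis for $(\bar H,\bar{\mathcal U})$. ∎

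### 4.4. Convergence

We now assume that the step lengths satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\mu\alpha_kg_k^Tp_k,\qquad g_{k+1}^Tp_k\ge\eta g_k^Tp_k, \tag{4.9}$$

where $0<\mu\le\eta<1$ and $\mu<\frac12$. The assumption on $f$ is that of [7, Corollary 4.4].

**(A)** The function $f$ is strictly convex and twice continuously differentiable. On $\mathcal L=\{x:f(x)\le f(x_0)\}$, its Hessian is Lipschitz continuous and has a bounded inverse.

Under (A), $f$ is uniformly convex on the convex set $\mathcal L$, which is therefore compact. Let $M$ bound $\|\nabla^2f\|$ on $\mathcal L$. Since $\gamma_k$ is the product of an averaged Hessian and $\delta_k$,

$$\gamma_k^T\delta_k/\|\delta_k\|^2\le\|\gamma_k\|^2/\gamma_k^T\delta_k\le M. \tag{4.10}$$

In particular, all four choices of $\sigma_k$ in [7, (4.1)–(4.3)] are bounded, including (4.8).

We use Powell's theorem for the ordinary BFGS method [10] (see also [1, 2]) in the following form.

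> *Under (A) and (4.9), the BFGS method started from any positive-definite matrix converges r-linearly to the minimizer. If the unit step is taken whenever it satisfies (4.9), the convergence is q-superlinear.*

The references take $\mu<\eta$, which serves only to ensure that acceptable steps can be found.

Powell's theorem does not address the danger specific to lingering, which is that the iterates might stay on a manifold that misses the minimizer. We exclude this with trace and determinant estimates of the kind introduced in [10].

**THEOREM 4.4.** *Assume (A), and let RHRL be used with any $\tau\in(0,1)$, any bounded positive sequence $\{\sigma_k\}$, and step lengths satisfying (4.9). Then the iterates terminate at, or converge to, the minimizer of $f$. If the unit step is taken whenever it satisfies (4.9), the convergence is q-superlinear.*

*Proof.* Suppose that no $g_k$ is zero. Each RH step enlarges $\mathcal U$, so from some iteration $K\ge1$ onward every step lingers and $U$ is fixed. Let $k\ge K$ and $B_k=U^TH_kU$. Since $\Pi U=0$ and $\delta_k\in\mathcal U$, (4.4) shows that $B_{k+1}$ is the BFGS update of $B_k$ for the pair $(U^T\delta_k,U^T\gamma_k)$. The iteration is thus the ordinary BFGS method for $z\mapsto f(x_K+Uz)$, a function that also satisfies (A). Hence $x_k$ converges r-linearly to some $\hat x$, and q-superlinearly under the unit-step rule. It remains to prove that $\nabla f(\hat x)=0$.

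By (4.4) and (4.10),

$$\operatorname{tr}H_{k+1}\le\operatorname{tr}H_k+M+(n-l)(\sigma_{k+1}-\sigma_k).$$

Summation gives $\|H_k\|\le ck$ for some constant $c$. The lingering test now yields

$$\frac{\tau\|g_k\|^2}{ck}\le\tau g_k^TH_k^{-1}g_k<-g_k^Tp_k\le\frac{\|g_k\|\,\|\delta_k\|}{\alpha_k}.$$

Therefore $\alpha_k\|g_k\|\le ck\|\delta_k\|/\tau$, which tends to zero by r-linear convergence.

If $\nabla f(\hat x)\ne0$, it follows that $\alpha_k\to0$. A lingering direction satisfies $p_k^TH_kp_k=-g_k^Tp_k$, so (4.1) and (4.9) give

$$\frac{\det B_{k+1}}{\det B_k}=\frac{\gamma_k^T\delta_k}{\delta_k^TH_k\delta_k}\ge\frac{1-\eta}{\alpha_k}\to\infty.$$

This contradicts the polynomial bound $\det B_k\le(ck)^l$. ∎

The requirement $\mu>0$ and the unit-step rule are not written into [7, Corollary 4.4], although the line search in [7, section 5.2] has $\mu>0$ and tries the unit step first. The conclusions fail without such provisos. For $f(x)=\frac12x^2$ and $\sigma_0=1$, the constant step $\alpha_k=2-2\mu$ satisfies (4.9) and gives $x_{k+1}=-(1-2\mu)x_k$. For $x_0\neq0$, this sequence converges only linearly if $\mu>0$, and not at all if $\mu=0$.

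## 5. Conclusions

The subspace theorem holds because two successive approximate Hessians map the span of two successive directions onto the same subspace. This observation replaces the invariance lemma, the QR induction, and the nonvanishing argument of the earlier proof. It applies to every nonsingular update satisfying (2.3) and (2.4), provided that $H_0=\sigma I$ and the step lengths are nonzero.

For Algorithm RHRL, reinitialization adds a multiple of an orthogonal projector to the BFGS update. This gives the quadratic theory and the equivalence with Algorithm CDS as stated in section 4.3. Under the hypotheses of Theorem 4.4, it also gives a convergence proof that is independent of that equivalence and covers all four reinitialization rules of [7].

## REFERENCES

[1] R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 727–739.

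[2] J. E. Dennis, Jr., and J. J. Moré, *Quasi-Newton methods, motivation and theory*, SIAM Rev., 19 (1977), pp. 46–89.

[3] D. Ek and A. Forsgren, *On limited-memory quasi-Newton methods for minimizing a quadratic function*, preprint, arXiv:1809.10590v1, 2018.

[4] M. C. Fenelon, *Preconditioned Conjugate-Gradient-Type Methods for Large-Scale Unconstrained Optimization*, Ph.D. thesis, Stanford University, Stanford, CA, 1981.

[5] R. Fletcher and M. J. D. Powell, *A rapidly convergent descent method for minimization*, Comput. J., 6 (1963), pp. 163–168.

[6] A. Forsgren and T. Odland, *On the connection between the conjugate gradient method and quasi-Newton methods on quadratic problems*, Comput. Optim. Appl., 60 (2015), pp. 377–392.

[7] P. E. Gill and M. W. Leonard, *Reduced-Hessian quasi-Newton methods for unconstrained optimization*, SIAM J. Optim., 12 (2001), pp. 209–237.

[8] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

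[9] M. W. Leonard, *Reduced Hessian Quasi-Newton Methods for Optimization*, Ph.D. thesis, University of California, San Diego, CA, 1995.

[10] M. J. D. Powell, *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, in Nonlinear Programming, SIAM-AMS Proc. 9, AMS, Providence, RI, 1976, pp. 53–72.

[11] M. J. D. Powell, *Updating conjugate directions by the BFGS formula*, Math. Programming, 38 (1987), pp. 29–46.

[12] D. Siegel, *Implementing and Modifying Broyden Class Updates for Large Scale Optimization*, Report DAMTP/1992/NA12, University of Cambridge, Cambridge, UK, 1992.

[13] D. Siegel, *Modifying the BFGS update by a new column scaling technique*, Math. Programming, 66 (1994), pp. 45–78.
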